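# Causal Diagrams When Measurement Has Effects: A Complete Identification Criterion for Designed or Ignorable Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical methods for missing data nearly always assume that measuring a variable changes nothing about the subject. We drop this assumption and ask when we can identify the causal effect that would hold if nobody were measured. The diagram is known and acyclic, and may contain unmeasurable variables. Variables take any finite number of values, with positive probabilities. Either the investigator chooses which variables to measure, or the choice is ignorable and every pattern can occur.

We prove that the effect is identified if and only if the relevant part of the diagram is *covered* by certain sets, each of which can be studied undisturbed under some pattern of measurement. A smooth identifying formula, such as the do-calculus produces, exists if and only if these sets include a *partition*. Some identified effects therefore have no such formula. Every identified effect can nevertheless be estimated at the root-$n$ rate, without rank conditions, when the relevant probabilities are bounded away from zero. The criterion can be checked in polynomial time if recorded results create no new arrows, and is NP-complete if they may.

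**Keywords:** missing data; causal diagram; measurement reactivity; identification; study design.

## 1 Introduction

Epidemiological studies are meant to inform us about people who are not being studied. Yet a diary can alter the habit it records, an examination can lead to treatment, and a questionnaire can change later behaviour.<sup>1,2</sup> When this happens, the subjects with complete records are those whom the study has disturbed most.

Daniel, Kenward, Cousens and De Stavola<sup>3</sup> showed how a causal diagram containing a missingness indicator can justify an analysis of the complete records. They noted that measurement might affect behaviour in prospective studies, and set that case aside. The main later theories of identification with missing data also forbid arrows from indicators to substantive variables.<sup>4–6</sup> Such effects have been studied when a test acts only through treatment,<sup>7</sup> and de Aguas et al.<sup>8</sup> give sufficient conditions for recovering effects when missingness shifts later mechanisms.

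Our problem is also one of combining studies. Complete criteria are known when every study records the same variables, for observational data<sup>9–12</sup> and for experiments.<sup>13–15</sup> For studies that record different variables, Lee and Bareinboim<sup>16</sup> and Tikka et al.<sup>17</sup> give sound algorithms based on the do-calculus.<sup>18</sup> We know of no necessary and sufficient criterion that allows for effects of measurement.

We give one here, for finitely-valued variables with positive probabilities, when measurement is chosen by design or is ignorable. It allows unmeasured confounding, conditional effects and experiments on some of the variables. When it succeeds it supplies a design, with at most one study arm per relevant variable. When it fails, no choice of what to measure identifies the effect. We also determine exactly when a smooth formula exists. This shows that algorithms which return sums, products and quotients of observed probabilities are incomplete for this problem.

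We introduce an example in §2 and state the criterion in §3. We apply it to simple diagrams in §4 and to the example in §5. The theorems and their proofs are in the Appendix.

## 2 Motivating example: a prospective study of airline pilots

### 2.1 The study

Daniel et al. considered skin cancer in airline pilots. We use an invented prospective study of the same population. Let $A$ denote long-haul duty, $L$ sunbathing during stopovers, $B$ precancerous lesions and $Y$ a diagnosis of skin cancer. Suppose that

$$A\to L\to B\to Y .$$

Write $R_j=1$ if variable $j$ is measured. A sunbathing diary changes how much the pilot sunbathes. An examination for lesions leads to their removal. An interview about occupational exposure prompts pilots to seek a diagnosis. The diagram therefore also contains

$$R_L\to L,\qquad R_B\to Y,\qquad R_A\to Y .$$

We may divide the cohort at random into arms and measure different variables in each, but we cannot assign duties. We want the effect of $A$ on $Y$ in pilots who are left alone.

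### 2.2 An informal argument

Let $f$, $m$ and $g$ be the undisturbed transition matrices of the three links, so that the target is $fmg$. No arm records $A$ together with an undisturbed $Y$. Nor can we proceed link by link, since recording $L$ changes $f$ and recording $B$ changes $g$.

Consider, however, the following three arms.

| Variables measured | Distribution used | Matrix obtained |
|---|---|---|
| $A,L,B,Y$ | $B$ given $L$ | $m$ |
| $A,B,Y$ | $B$ given $A$ | $fm$ |
| $L,Y$ | $Y$ given $L$ | $mg$ |

If $m^-$ is any matrix with $mm^-m=m$, then

$$fmg=(fm)\,m^-\,(mg). \tag{1}$$

The effect is thus identified whatever the rank of $m$, even when $f$ and $g$ are not. The algebra is classical.<sup>19</sup> Related arguments are used for proxy variables<sup>20</sup> and for functionals of an unidentified instrumental regression.<sup>21</sup>

### 2.3 The need for a general criterion

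Equation (1) joins two parts of the diagram that overlap. Larger diagrams can have many overlaps, and the shared mechanisms need not be identified individually. Moreover, a variable that is left unmeasured to avoid a disturbance may become an unmeasured confounder. We need a rule that handles both difficulties, and a proof that nothing else can work when the rule fails.

## 3 Guidelines for diagrams in which measurement has effects

### 3.1 Preliminary definitions

**Definition 1** (diagram). Let $\mathcal G$ be a directed acyclic graph on a finite set $V$ of variables. The variables in $U\subseteq V$ cannot be measured. Those in $E\subseteq V\setminus U$ can be assigned by the investigator. Either set may be empty.

For each $k\in V$, the set $D(k)\subseteq V\setminus U$ contains the variables whose measurement affects $k$. We draw $R_j\to k$ for $j\in D(k)$, and allow $j=k$.

For some pairs with $j\in D(k)$ there may also be a *feedback arrow* $j\dashrightarrow k$. It means that the value of $j$ can affect $k$ once it has been measured, as when a test result guides treatment. Write $\mathcal G_S$ for $\mathcal G$ together with the feedback arrows out of $S$. We assume that $\mathcal G_V$ is acyclic.

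**Definition 2** (model). A *model* gives each variable a finite state space. Let $S$ be the set of measured variables. For each $k$ and each value of $S\cap D(k)$, the model specifies a strictly positive distribution for $X_k$ given its parents in $\mathcal G_S$. The version with $S\cap D(k)=\emptyset$ is the *undisturbed mechanism* $p_k$. Otherwise $k$ is *disturbed*. No relation between the versions is assumed.

**Definition 3** (arm). An *arm* $(S,I)$ measures the variables in $S\subseteq V\setminus U$ and assigns those in $I\subseteq E$. The joint distribution of the unassigned variables is the product of their mechanisms under $S$. The arm's *table* gives the distribution of $X_{S\setminus I}$ for each assigned value $x_I$.

Variables outside $S\cup I$ are *hidden* in the arm. An arrow of $\mathcal G$ is hidden if its tail is hidden.

**Definition 4** (undisturbed effect). Let $A,Y,Z$ be disjoint subsets of $V\setminus U$, with $Y\neq\emptyset$. The *undisturbed effect* $pr_0(y\mid do(a),z)$ is the conditional causal effect calculated from the mechanisms $p_k$. It is *identified* from a collection of arms if any two models with the same tables for those arms give the same effect.

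**Definition 5** (relevant variables). Let $W_0$ consist of $Y\cup Z$ and its ancestors in $\mathcal G$ after deleting $A$. The set $W$ of *relevant variables* consists of $Y$ and all variables joined to $Y$ by a path within $W_0$ that contains no arrow out of $Z$.

Paths and connectedness ignore the direction of arrows unless we say "directed".

**Definition 6** (isolated set). The *pieces* of an arm $(S,I)$ are the connected components of $W$ formed by the hidden arrows within $W$. The arm *isolates* a piece $F$ if the following conditions hold.

1. No member of $F$ is disturbed or assigned.
2. No member of $A\cup Y\cup Z$ that is in $F$, or is a parent in $\mathcal G$ of a member of $F$, is hidden.
3. $F$ has no *hedge*. A hedge is a set $T$ with $F\subsetneq T\subseteq V\setminus I$ that is connected by the hidden arrows within it, and in which every variable has a directed path to $F$ in $\mathcal G_S$ that stays within $T$.

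A set is *isolated* if some arm isolates it. Condition 3 adapts the hedge of Shpitser and Pearl.<sup>10</sup>

**Definition 7** (closed set). For $F\subseteq W$, let
$$N(F)=U\cup\bigcup_{k\in F}D(k).$$
These variables must go unmeasured if $F$ is to be undisturbed. The set $F$ is *closed* if it obeys two rules.

- (C1) If $j\in N(F)\cap F$, then every child of $j$ in $W$ belongs to $F$.
- (C2) If $j\in N(F)\cap W$, $j\notin E$ and $j$ has a child in $F$, then $j$ belongs to $F$.

Children here are children in $\mathcal G$. Since $N(F)$ increases with $F$, repeated use of the rules gives the smallest closed set containing any given set. Write $F_i$ for the smallest closed set containing $i$.

### 3.2 Algorithm for deciding whether the undisturbed effect is identified

Theorem 1 in the Appendix proves that, under Definitions 1–4, **the undisturbed effect is identified if and only if every relevant variable lies in an isolated set.** When there are no feedback arrows, this can be checked without searching over arms.

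1. Find $W$.
2. For each $i\in W$, start from $\{i\}$ and apply (C1) and (C2) to obtain $F=F_i$.
3. Form the *canonical arm* for $F$: measure $V\setminus N(F)$ and assign $E\setminus F$. The set $F$ is a piece of this arm and satisfies condition 1.
4. Check condition 2.
5. Let $T$ be the set of unassigned variables. Remove those with no directed path to $F$ within $T$. Then remove those not connected to $F$ by hidden arrows within $T$. Repeat until nothing changes. Condition 3 holds exactly when the result is $F$.
6. If every $F_i$ passes, the canonical arms identify the effect. If any fails, no collection of arms does.

To decide whether a smooth formula exists, repeatedly replace two overlapping sets from step 2 by the smallest closed set containing both. When the sets are disjoint, apply steps 3–5 to each. A smooth formula exists exactly when all of them pass.

The criterion also applies, with $E=\emptyset$, to observational studies in which every pattern is possible and measurement depends only on what has already been recorded. Corollary 3 states this precisely and allows some missingness not at random.

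## 4 Examples: applying the criterion to different effects of measurement

We take $Z=\emptyset$ throughout, and $E=\emptyset$ unless stated otherwise.

### 4.1 Measurement has no effects

If every $D(k)$ is empty, the canonical arm measures everything measurable. Only condition 3 can fail, and we recover the usual hedge criterion.<sup>10,12</sup>

### 4.2 Measuring a confounder affects the exposure

Take $L\to A\to Y$ and $L\to Y$, with $R_L\to A$. Here $W=\{L,Y\}$, and neither member can be disturbed. When patterns are allocated at random, the complete records suffice.

In general, the arm that measures everything suffices exactly when no indicator has an arrow into $W$ and none of that arm's pieces has a hedge (Theorem 1(c)).

### 4.3 Measuring a confounder affects the outcome

Replace $R_L\to A$ by $R_L\to Y$. Then $F_Y=\{L,Y\}$, and $\{L,A,Y\}$ is a hedge in its canonical arm. Measuring $L$ disturbs the outcome, while omitting it leaves confounding. No combination of the two arms resolves this. The effect becomes identified if either $A$ or $L$ can be assigned.

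### 4.4 Measuring the exposure affects the outcome

For $A\to Y$ with $R_A\to Y$, condition 2 fails. For $A\to B\to Y$ with $R_A\to Y$, the sets $\{B\}$ and $\{Y\}$ are isolated and partition $W$. The effect is $\sum_b pr(b\mid a)\,pr(y\mid b)$, where the second factor comes from subjects who were not asked about $A$.

### 4.5 A recorded result guides treatment

Take $A\to Y$ and $A\leftarrow U_1\to J\leftarrow U_2\to Y$, with $U_1$ and $U_2$ unmeasurable. Add $R_J\to A$ and $J\dashrightarrow A$. Measuring $J$ makes the whole diagram a hedge for $W=\{U_2,Y\}$. The arm that measures only $A$ and $Y$ isolates $W$. With feedback, it can therefore be necessary to omit a variable whose measurement disturbs no relevant mechanism.

## 5 Application: the prospective study of airline pilots

In §2 we have $W=\{L,B,Y\}$ and

$$F_B=\{B\},\qquad F_L=\{L,B\},\qquad F_Y=\{B,Y\}.$$

Their canonical arms are the three in §2.2, and all pass. The only other non-empty closed set is $W$. It cannot be isolated, because leaving $Y$ undisturbed hides $A$, a parent of $L$. Isolated sets are closed (Lemma 6), so the isolated sets cover $W$ but contain no partition of it.

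The effect is therefore identified but has no smooth formula. This can be seen directly for binary variables. Let $u$, $v$ and $w$ be the risk differences associated with $fm$, $mg$ and $m$. The undisturbed risk difference is $uv/w$ if $w\ne0$, and zero otherwise. This function is not differentiable at the origin. It is Lipschitz on the possible values, however, because $|u|,|v|\le|w|$. A weak middle link therefore does not prevent accurate estimation, provided that the estimates respect these constraints.

If radiation adds a direct arrow $A\to Y$, condition 2 fails for $F_Y$ and the effect is not identified. If duties could be assigned, a single arm measuring only $Y$ would suffice.

## 6 Discussion

We have characterised when an undisturbed effect can be identified from designed or ignorable patterns of measurement. Each relevant mechanism needs only one arm that isolates a set containing it. The sets may overlap, and it need not be possible to leave them all undisturbed at once. Deliberately incomplete records can thus identify effects that complete records cannot.

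The results have several limits. They do not cover general missingness not at random, such as non-response driven by an unmeasurable cause of the outcome. Sufficiency relies on being able to run the arms that the proof selects. Identification is required for all finite state spaces, and our counterexamples may use many levels. An effect that fails the criterion might still be identified under parametric or rank assumptions. Finally, our estimator attains the root-$n$ rate, but we claim neither efficiency nor a normal limit for it.

# Appendix

## A1 Introduction

This appendix proves the claims of §3.2 under Definitions 1–7. Lemmas 4 and 5 are standard factorisation arguments.<sup>9,11</sup> Multiplying non-overlapping factors from different studies is the approach of Lee and Bareinboim,<sup>16</sup> and parity counterexamples go back to Shpitser and Pearl.<sup>10</sup> The new steps are Lemmas 6 and 7, which allow the factors to overlap, and Lemma 8, which gives counterexamples for all arms at once.

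## A2 Preliminary definitions

Write $W^\circ=W\setminus(Y\cup Z)$. For $H\subseteq F\subseteq W$, define

$$Q(F,H)=\sum_{x_H}\prod_{k\in F}p_k(x_k\mid x_{pa(k)}).$$

Put $Q^\star=Q(W,W^\circ)$. For closed $F$, put $Q_F=Q(F,F\cap N(F))$.

We use three consequences of the definitions.

- (P1) Every parent of a member of $W$ lies in $W\cup A\cup Z$.
- (P2) Every member of $W^\circ$ has a child in $W$.
- (P3) If a piece $F$ satisfies condition 2, every hidden variable that is in $F$, or is a parent of a member of $F$, lies in $F\cap W^\circ$.

The first two follow from Definition 5. For (P3), such a variable lies in $W^\circ$ by (P1) and condition 2. A hidden parent in $W$ belongs to the same piece as its child.

**Definition 8** (linked set). A set $F$ is *linked* if it is connected by the arrows of $\mathcal G$ within $F$ whose tails lie in $N(F)$.

Adding a variable by (C1) or (C2) preserves this property, as does taking the union of two overlapping linked sets. In particular, each $F_i$ is linked.

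**Definition 9** (smooth formula). The effect has a *smooth formula* if, for each choice of state spaces, it equals a function of the tables that is infinitely differentiable on an open set containing the tables of all models.

Any identifying expression built from the tables by sums, products and quotients is a smooth formula.

## A3 The main results

**Theorem 1.** *Under Definitions 1–4, the following hold.*

*(a) The undisturbed effect is identified from the collection of all arms if and only if $W$ is a union of isolated sets. In that case at most $|W|$ arms suffice.*

*(b) It has a smooth formula if and only if $W$ is a disjoint union of isolated sets. In that case sums, products and quotients suffice.*

*(c) It is identified from one given arm if and only if that arm isolates all its pieces.*

*(d) Suppose that the condition in (a) holds. Fix $\gamma>0$ and the state spaces of $V\setminus U$. Consider the models in which all table entries for the arms selected in (a), and all probabilities $pr_0(z\mid do(a))$, are at least $\gamma$. With $n$ independent subjects for each of these arms and each assigned value, some estimator has expected absolute error at most $cn^{-1/2}$ in all these models. The constant $c$ depends only on the diagram, the fixed state spaces and $\gamma$.*

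**Theorem 2.** *Without feedback arrows, the procedures of §3.2 decide the conditions in (a) and (b) in polynomial time. With feedback arrows allowed, deciding the condition in (a) is NP-complete.*

Call a measurable variable *inert* if it belongs to no $D(k)$. The *recorded value* of $j$ is $X_j$ when $R_j=1$ and "missing" otherwise.

**Corollary 3.** *Let $E=\emptyset$. Suppose that the indicators are generated within an acyclic extension of the diagram, by unknown, strictly positive mechanisms. Suppose that each parent of $R_j$ is one of the following:*

- *another indicator;*
- *a recorded value;*
- *the true value of an inert variable $l\ne j$ whose indicator is not a descendant of $R_j$.*

*Then the undisturbed effect is identified from the distribution of the indicators and recorded values if and only if $W$ is a union of isolated sets.*

## A4 Proof of the main results

We use five lemmas. The first four give sufficiency and the fifth gives necessity.

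**Lemma 4.** *We have $pr_0(y\mid do(a),z)=Q^\star/\sum_yQ^\star$ and $\sum_yQ^\star\ge pr_0(z\mid do(a))$.*

*Proof.* Summing out non-ancestors gives
$$pr_0(y,z\mid do(a))=\sum_{x_{W_0\setminus(Y\cup Z)}}\ \prod_{k\in W_0}p_k .$$
Every arrow between $W$ and $W_0\setminus W$ has its tail in $Z$. The sum therefore factorises as $Q^\star Q'$, where $Q'$ does not involve $y$ and $0<Q'\le1$. ∎

**Lemma 5.** *Let $F$ be a piece of an arm $(S,I)$ with hidden set $H$. Step 5 of §3.2, with directed paths taken in $\mathcal G_S$, returns $F$ if and only if $F$ has no hedge. If the arm isolates $F$, then $Q(F,F\cap H)$ is obtained from its table by sums, products and quotients.*

*Proof.* Neither removal deletes a member of $F$ or of a hedge. If the final set is larger than $F$, it is itself a hedge. This proves the first claim.

For a set $T\subseteq V\setminus I$ containing all hidden parents of its members, let $q[T]$ be the product of the mechanisms of $T$ in this arm, summed over $x_{T\cap H}$. The table is $q[V\setminus I]$. We show that $q$ can be updated after each removal.

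First, suppose that $T'\subseteq T$ contains every parent in $T$ of its members, with parents taken in $\mathcal G_S$. Then $q[T']$ is the sum of $q[T]$ over the non-hidden variables of $T\setminus T'$.

Second, suppose that $T'$ is a component of $T$ under hidden arrows. List $T$ in a topological order of $\mathcal G_S$ as $v_1,v_2,\dots$, and let $T_l=\{v_1,\dots,v_l\}$. Each $q[T_l]$ is available by the first operation. No summed variable occurs in factors from two components, so $q[T_l]=q[T_l\cap T']\,q[T_l\setminus T']$. Hence
$$q[T']=\prod_{l:\,v_l\in T'}\frac{q[T_l]}{q[T_{l-1}]}.$$

Both operations preserve the property of containing all hidden parents. We thus obtain $q[F]$, which equals $Q(F,F\cap H)$ by condition 1. ∎

**Lemma 6.** *Every isolated set is closed. If a non-empty closed linked set $F'$ lies in an isolated set, then some arm isolates $F'$ and hides exactly $F'\cap N(F')$ within it. Without feedback arrows, the canonical arm for $F'$ does so.*

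*Proof.* Let $\alpha=(S,I)$ isolate $F$. By condition 1, $N(F)\cap S=\emptyset$ and $F\cap I=\emptyset$. Any $j$ to which (C1) or (C2) applies is therefore hidden. Since $F$ is a piece, both rules hold.

Now let $F'\subseteq F$ be closed and linked. Define $\beta=(S',I')$ by
$$S'=S\cup\big(F\setminus N(F')\big),\qquad I'=E\setminus F'.$$
If there are no feedback arrows, take the larger set $S'=V\setminus N(F')$ instead. In either case $S'\supseteq S$ and $I'\supseteq I$, so anything hidden in $\beta$ is hidden in $\alpha$.

Since $S'\cap N(F')=\emptyset$, no member of $F'$ is disturbed or assigned in $\beta$. Its hidden members are exactly $F'\cap N(F')$. As $F'$ is linked, it is connected by arrows hidden in $\beta$.

Suppose that $j$ is hidden in $\beta$ and is in $F'$ or is a parent of a member of $F'$. By (P3) for $\alpha$, we have $j\in F\cap W^\circ$, which gives condition 2. By the definition of $\beta$, we also have $j\in N(F')$, and either $j\in F'$ or $j\notin E$. Rules (C2) and (C1) then put $j$ and all its children in $W$ into $F'$. Thus $F'$ is a piece of $\beta$.

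Finally, suppose that $T$ is a hedge for $F'$ in $\beta$. The set $T\cup F$ avoids $I$ and is connected by arrows hidden in $\alpha$. Each member of $T$ has a directed path within $T$ to $F'$. Stop this path when it first meets $F$. It then uses only arrows of $\mathcal G_S$, because any additional feedback arrow has its tail in $F$.

Since $F$ has no hedge in $\alpha$, it follows that $T\subseteq F\subseteq W$. But $T$ is connected by arrows hidden in $\beta$, so it lies within the piece $F'$. This is a contradiction. ∎

The next lemma generalises equation (1). We write $\|\cdot\|$ for the largest absolute value of a function.

**Lemma 7.** *Suppose that $F_i\cap N(F_i)\subseteq W^\circ$ for all $i\in W$. Let $p$ and $p'$ be the undisturbed mechanisms of two models in which $V\setminus U$ has the same state spaces, with $\kappa$ joint values. If $\|Q_{F_i}(p)-Q_{F_i}(p')\|\le\eta$ for every $i\in W$, then*
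$$\|Q^\star(p)-Q^\star(p')\|\le(1+\kappa)^{|W|}\,\eta .$$

*Proof.* The argument does not use positivity. We may therefore give $U$ the same state spaces in both models by adding values of probability zero.

List the distinct sets $F_i$ as $F^1,\dots,F^r$ in order of non-decreasing size. Put $H^s=F^s\cap N(F^s)$ and $B^s=\{k:F_k=F^s\}$. The sets $B^s$ partition $W$. If $k\in F^s$ then $F_k\subseteq F^s$, so
$$B^s\subseteq F^s\subseteq B^1\cup\dots\cup B^s. \tag{2}$$

We change $p$ into $p'$ one set $B^s$ at a time. Let $p^s$ use $p'_k$ for $k\in B^1\cup\dots\cup B^s$ and $p_k$ elsewhere, with $p^0=p$. Define
$$e_s=\|Q_{F^s}(p^s)-Q_{F^s}(p^{s-1})\|.$$

Let $(F,H)$ be either $(W,W^\circ)$ or one of the pairs $(F^l,H^l)$. We claim that step $s$ changes $Q(F,H)$ by at most $\kappa e_s$.

If $B^s\cap F=\emptyset$, there is no change. Otherwise $F^s\subseteq F$ and $H^s\subseteq H$. By (C1), the variables in $H^s$ occur in no factor of $W$ outside $F^s$. Hence
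$$Q(F,H)=\sum_{x_{H\setminus H^s}}Q_{F^s}\prod_{k\in F\setminus F^s}p_k .$$
Step $s$ changes only the factor $Q_{F^s}$, and by at most $e_s$. Summing the remaining product over the variables in $H\setminus F^s$ gives at most one. The other summed variables lie in $F^s\setminus H^s\subseteq V\setminus U$, and contribute at most $\kappa$ terms. This proves the claim.

By (2), $Q_{F^s}(p^s)=Q_{F^s}(p')$, which is within $\eta$ of $Q_{F^s}(p^0)$. Applying the claim to the first $s-1$ steps gives
$$e_s\le\eta+\kappa\sum_{l<s}e_l .$$
By induction, $\eta+\kappa\sum_{l\le s}e_l\le(1+\kappa)^s\eta$. By the claim again, the total change in $Q^\star$ is at most $\kappa\sum_{s\le r}e_s$. The result follows since $r\le|W|$. ∎

For necessity, call a *block* any connected component of $W$ formed by the arrows within $W$ whose tails lie in $W^\circ$. For $t\in\mathbb R^W$ and $B\subseteq W$, write $t^B=\prod_{k\in B}t_k$.

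**Lemma 8.** *There is a family of models on fixed state spaces, indexed by $t$ near zero, with the following properties.*

*(i) Each table entry of each arm is a linear combination of monomials $t^B$, where $B$ is empty or is a union of pieces isolated by that arm.*

*(ii) If $C$ is a block and $t_k=0$ outside $C$, then $Q^\star(t)=Q^\star(0)(1+t^C\chi_C)$. Here $\chi_C(y,a,z)=\pm1$, and for each $(a,z)$ both signs occur as $y$ varies.*

*Proof.* We use families of the following form. Start from a base model with undisturbed mechanisms $b_k$. For $k\in W$, replace $b_k$ by $b_k+t_k\delta_k$, where $\delta_k$ is a function of $(x_k,x_{pa(k)})$ that sums to zero over $x_k$. Leave the disturbed mechanisms unchanged. For small $t$ this is a model.

Table entries and $Q^\star$ are then linear combinations of the monomials $t^B$. The coefficient of $t^B$ is found by using $\delta_k$ for $k\in B$ and base mechanisms elsewhere. It is zero in any arm that disturbs or assigns a member of $B$.

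In our constructions every variable is a vector of bits with values $\pm1$. Summing a product of bits over a bit that occurs exactly once gives zero.

*Step 1: a family for conditions 1 and 2.* For each arrow of $\mathcal G$ with head in $W$, store one bit in its tail variable. Store one further bit in each member of $W\cap(Y\cup Z)$. Call all these the *main bits*.

For $k\in W$, let $\chi_k$ be the product of the main bits on arrows into or out of $k$, times its further bit if it has one. By (P2), $\chi_k$ contains a bit stored in $k$. Write $\chi_B=\prod_{k\in B}\chi_k$. Take all base mechanisms, disturbed or not, to be uniform, and put $\delta_k=\chi_kb_k$.

The bit on an arrow within $W$ occurs in the $\chi_k$ of its two ends and nowhere else. In any arm, therefore, the coefficient of $t^B$ vanishes unless $B$ is a union of pieces. It vanishes if one of these pieces violates condition 1.

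Suppose that one of these pieces, $F$, violates condition 2 through a hidden variable $j$. If $j\in W$, then $j\in F\cap(Y\cup Z)$, and its further bit occurs once in $\chi_B$. If $j\notin W$, the bit on an arrow from $j$ into $F$ occurs once. In both cases that bit is summed over, and the coefficient vanishes.

Applying the same reasoning to the sum over $W^\circ$ gives
$$\text{coefficient of }t^B\text{ in }Q^\star=\begin{cases}Q^\star(0)\,\chi_B&\text{if $B$ is a union of blocks},\\[2pt]0&\text{otherwise.}\end{cases} \tag{3}$$

For each block $C$, some bit stored in $Y$ occurs exactly once in $\chi_C$. If $C$ meets $Y$, take a further bit. Otherwise follow a path from $C$ to $Y$ as in Definition 5, up to its first member of $Y$. All earlier arrows have tails in $W^\circ$, so the path stays in $C$ until its last arrow. That arrow must point from $Y$ into $C$, and we take its bit.

*Step 2: a family for each hedge.* Fix an arm $(S,I)$ and a piece $F$ that satisfies conditions 1 and 2 but has a hedge $T$. Put $K=T\setminus F$ and choose $i\in F$.

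In addition to the main bits, store a *second bit* in the tail of each arrow of $\mathcal G_S$ within $T$. For $k\in T$, let $\psi_k$ be the product of the second bits on arrows into or out of $k$. For $k\in F$, include in $\psi_k$ also those main bits of $\chi_k$ that are not on arrows within $F$. Bits that occur twice cancel, so
$$\prod_{k\in T}\psi_k=\chi_F. \tag{4}$$

Each $\psi_k$ contains a bit stored in $k$. For $k\in K$, this holds because $k$ has a child in $T$. For $k\in F$, each bit of $\chi_k$ stored in $k$ is either retained or replaced by a second bit on the same arrow. No feedback arrow of $\mathcal G_S$ enters $F$, by condition 1. So for $k\in F$, the function $\psi_k$ involves only $k$ and its parents in $\mathcal G$.

For $k\in K$, let the base mechanism in force in this arm be the uniform distribution multiplied by $1+\psi_k/2$. Let all other base mechanisms be uniform. Put
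$$\delta_k=\begin{cases}\chi_k\,b_k,&k\in W\setminus F,\\ (\chi_k+\psi_k)\,b_k,&k\in F\setminus\{i\},\\ (\chi_i-2^{|K|}\psi_i)\,b_i,&k=i.\end{cases}$$
Each of these sums to zero over $x_k$.

We claim that, in this arm, the coefficient of $t^B$ vanishes whenever $B$ meets $F$. We may assume that no member of $B$ is disturbed or assigned. Expand the product. Each member of $B\cap F$ contributes $\chi_k$ or $\psi_k$, and the base mechanism of each member of $K$ contributes $1$ or $\psi_k/2$.

The set $T$ is connected by hidden arrows, whose second bits are summed over. A term can therefore survive only if it contains $\psi_k$ for all $k\in T$ or for none. In the first case $F\subseteq B$. In the second, the main bits on the hidden arrows within $F$ again force $F\subseteq B$. The two remaining terms are a common factor times
$$\chi_F-2^{|K|}\,2^{-|K|}\prod_{k\in T}\psi_k,$$
which is zero by (4). This proves the claim.

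We next show that (3) still holds. Consider a term of $Q^\star$ in which a member of $F$ contributes $\psi_k$. By (P3), the hidden arrows connecting $F$ have tails in $W^\circ$. The term therefore vanishes unless every member of $F$ contributes $\psi_k$.

Since $T$ is connected, some hidden arrow joins $F$ to $K$. By (P3) its tail lies in $F\cap W^\circ$. Its head lies outside $W$, because $F$ is a piece. Its second bit thus occurs once in the term and is summed over, so the term vanishes in this case too.

The coefficient of $t^B$ in $Q^\star$ is consequently $\sum_{x_{W^\circ}}\chi_B\prod_{k\in W}b_k$. The $b_k$ involve only second bits and $\chi_B$ only main bits. The sum factorises and gives (3).

*Step 3: combining the families.* Take the family of Step 1, and one family from Step 2 for every arm and piece to which that step applies. There are finitely many. Form a new family whose state spaces, base mechanisms and functions $\delta_k$ are the products of theirs.

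Each coefficient of $t^B$, in a table or in $Q^\star$, is then the product of the corresponding coefficients. A table coefficient vanishes if it vanishes in any one family, which gives (i). Equation (3) holds with $\chi_C$ replaced by its product over the families. Flipping one suitable bit of $Y$ in one family changes the sign of that product, which gives (ii). ∎

**Proof of Theorem 1.**

*Sufficiency in (a).* Each $i\in W$ lies in an isolated set. That set is closed, so it contains $F_i$. By Lemma 6, some arm isolates $F_i$ and hides exactly $F_i\cap N(F_i)$ within it. This hidden set lies in $W^\circ$ by (P3). Lemma 5 recovers $Q_{F_i}$ from the arm's table. Lemma 7 with $\eta=0$, followed by Lemma 4, shows that these arms identify the effect.

*Part (d).* The expressions in Lemma 5 are Lipschitz on tables whose entries are at least $\gamma$. By Lemmas 7 and 4, the effects in two models of the stated class differ by at most a constant times the largest difference between their tables.

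Choose a model in the class whose distance from the empirical tables is within $1/n$ of the infimum, and report its effect. If the empirical tables are at distance $\epsilon$ from the true ones, the chosen tables are within $2\epsilon+1/n$ of the true ones. The expectation of $\epsilon$ is $O(n^{-1/2})$, uniformly in the model.

*Sufficiency in (b) and (c).* Suppose that isolated sets $F^1,\dots,F^r$ partition $W$. Let $H^s$ be the hidden part of $F^s$ in an arm that isolates it. The variables of $H^s$ lie in $W^\circ$ and occur in no factor of $W$ outside $F^s$. Therefore
$$Q^\star=\sum_{x_{W^\circ\setminus\bigcup_sH^s}}\ \prod_{s=1}^rQ(F^s,H^s),$$
and Lemmas 4 and 5 give the formula.

*Necessity in (a) and (c).* Suppose that $i\in W$ lies in no set isolated by the available arms. In the family of Lemma 8, their tables do not depend on $t_i$. Let $C$ be the block containing $i$. Take $t_k$ small and non-zero on $C\setminus\{i\}$, and zero outside $C$. By Lemmas 4 and 8(ii), the effect is
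$$P(y)\,\frac{1+t^C\chi_C(y)}{1+t^C\bar\chi},\qquad \bar\chi=\sum_yP(y)\chi_C(y), \tag{5}$$
where $P$ is the effect at $t=0$ and $(a,z)$ is fixed. Since $\chi_C$ takes both signs, (5) varies with $t_i$. The effect is therefore not identified.

*Necessity in (b).* By (P3), each isolated set lies within one block. If $W$ is not a disjoint union of isolated sets, then neither is some block $C$. Set $t_k=0$ outside $C$, and write $\partial_B=\prod_{k\in B}\partial/\partial t_k$.

By Lemma 8(i), for non-empty $B$ the derivative $\partial_B$ of a table entry vanishes at zero unless $B$ is a disjoint union of isolated sets. Apply $\partial_C$ to a smooth function of the tables. The chain rule gives a sum over partitions of $C$. Each term contains, for every part $B$, a derivative $\partial_B$ of a table entry. At zero, at least one of these factors vanishes in every term, so the sum is zero.

However, $\partial_C$ of (5) at zero is $P(y)\{\chi_C(y)-\bar\chi\}$. This is non-zero because $|\bar\chi|<1$. Hence there is no smooth formula. ∎

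**Proof of Theorem 2.** Suppose first that there are no feedback arrows. By Lemma 6, $i$ lies in an isolated set exactly when the canonical arm isolates $F_i$.

For (b), the merging procedure produces closed linked sets that partition $W$. If isolated sets partition $W$, then every set formed during the procedure lies within one of them, since they are closed. By Lemma 6, each final set is then isolated by its canonical arm. The converse is immediate.

Each closure, merger or round of step 5 takes polynomial time, and there are polynomially many. This proves the first statement. The second is proved in §A5. ∎

**Proof of Corollary 3.** Let $S$ contain all inert variables. At the pattern $S$, the mechanism $\pi_j$ of each indicator depends only on $S$ and $x_S$. Hence the probability of observing this pattern with values $x_S$ is the table entry of the arm $(S,\emptyset)$ multiplied by $\prod_j\pi_j$.

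Each $\pi_j$ is a conditional probability of $R_j$ given its parents. By the local Markov property, we may condition also on $R_l=1$ for each inert parent $l$. All the conditioning variables are then observed, so these tables are identified. The table for any other $S$ is a margin of the table obtained by adding the inert variables to $S$. Sufficiency follows from Theorem 1(a).

For necessity, take two models with equal tables and different effects. In both, let the indicators be independent fair coin tosses. Their observed distributions then agree. ∎

## A5 A note on the search over arms when there is feedback

We complete the proof of Theorem 2. The condition in Theorem 1(a) is in NP, since one arm for each $i\in W$ is a certificate that Lemma 5 lets us check.

For hardness we reduce from 3-SAT. Take $E=Z=\emptyset$ and begin with $A\to Y$. Write $j\leftrightarrow k$ for a new unmeasurable parent of $j$ and $k$.

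For each Boolean variable $v$, introduce a node $O_v$. For each literal $\lambda\in\{v,\bar v\}$, introduce nodes $J_\lambda$, $M_\lambda$ and $P_\lambda$. Add
$$J_\lambda\to M_\lambda\leftarrow P_\lambda,\qquad M_\lambda\to O_v\to A,\qquad J_\lambda\leftrightarrow Y,\qquad O_v\leftrightarrow P_v\leftrightarrow P_{\bar v}\leftrightarrow Y.$$
The only effects of measurement are $R_{J_\lambda}\to A$, each with a feedback arrow $J_\lambda\dashrightarrow A$. For each clause $(\lambda_1,\lambda_2,\lambda_3)$, introduce three new nodes $K_1,K_2,K_3$, with
$$K_s\to J_{\lambda_s}\quad(s=1,2,3),\qquad A\leftrightarrow K_1\leftrightarrow K_2\leftrightarrow K_3\leftrightarrow Y.$$

The set $W$ consists of $Y$ and its unmeasurable parents, and is a single undisturbed piece in every arm. So the effect is identified exactly when some arm measures $A$ and $Y$ and leaves $W$ without a hedge.

In a given arm, call $\lambda$ true if $J_\lambda$ is unmeasured and $J_{\bar\lambda}$ is measured. Opposite literals cannot both be true. Suppose that some clause has no true literal. Then each of its $J_{\lambda_s}$ is either measured, and so has a feedback arrow to $A$, or is unmeasured together with its opposite. Form a set $T$ from:

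- $W$, $A$, and the clause's nodes $K_s$ and $J_{\lambda_s}$;
- all seven nodes of the underlying Boolean variable, for each unmeasured $J_{\lambda_s}$;
- the unmeasurable parents that join two of these nodes.

This set is connected by hidden arrows, and each member has a directed path within it to $W$. It is therefore a hedge. So an arm without a hedge yields a satisfying assignment.

Conversely, given a satisfying assignment, leave $J_\lambda$ unmeasured for each true literal $\lambda$, and measure every other measurable variable. Suppose that $T$ is a hedge, and let $\lambda\in\{v,\bar v\}$ be true. No hidden arrow touches $M_{\bar\lambda}$, so $M_{\bar\lambda}\notin T$. Then $P_{\bar\lambda}$ has no directed path to $W$ within $T$, so $P_{\bar\lambda}\notin T$. This cuts the only hidden connection from $O_v$ to $W$, so $O_v\notin T$.

It follows in turn that $M_\lambda$, $J_\lambda$ and every clause node pointing to $J_\lambda$ lie outside $T$. Every clause has a true literal, so all hidden connections from $A$ to $W$ are cut, and $A\notin T$. But $A$ is the only parent of $W$ outside $W$. Hence $T=W$, a contradiction. ∎
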